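# Circumnavigation of a Moving Target via a PD-like Controller: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Dong, You, Xie and Hu, which bounds the steady-state error of a constant-speed vehicle circling a slower target under PD-like feedback of the range and range rate. We integrate the equation of the bearing angle and observe that this angle cannot complete a turn while the range is at least half the desired radius. The proof needs no Lyapunov function and no bound on the target's acceleration. It holds under weaker gain conditions than the original ones, for every start on or outside the desired circle. For a stationary target and any positive gains, we also prove exponential convergence from almost every initial state. Finally, we extend the bound to range-only feedback, assuming a bounded acceleration, suitably large gains and a distant start.

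**Index Terms:** Circumnavigation, PD-like controller, moving target, nonholonomic vehicle.

## I. Introduction

In target circumnavigation, a vehicle must orbit a target at a prescribed distance. Existing analyses can be grouped by what the vehicle knows.

If its own position is available, the vehicle can localize the target from ranges [2] or bearings [3]. If not, it must steer directly from the range and its rate. For a stationary target, such laws are analyzed in [4]–[6].

For a moving target, Matveev *et al.* [7] use a sliding mode controller. Dong *et al.* [1] use a PD-like controller, and their main theorem [1, Proposition 2] bounds its steady-state error. Their proof first drives the bearing angle into an invariant sector by a case analysis. It then bounds a sliding variable by a Lyapunov function, and passes to the range error by a lemma from [7]. A similar route is followed for isoline tracking in [8]. It differentiates the range rate, which brings in the target's acceleration.

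We integrate instead, in the spirit of Liénard's transformation. The derivative term of the controller integrates to the range error itself, so only the net change of the bearing angle has to be bounded. This follows from the fact that the angle crosses each multiple of $\pi$ in one direction only. For a stationary target, that fact appears in [4, Lemma 5.3] and [1, Lemma 2], and an integrated form of a similar feedback is used for controller design in [8, Section 6.1]. We have not found them combined into an error bound.

Our contributions are as follows.

- (a) We prove the main theorem of [1] in three short steps, under weaker hypotheses and with an absolute constant (Proposition 2). The proof uses only Sections II and III.
- (b) For a stationary target, one energy function gives exponential convergence for all positive gains and almost all initial states (Proposition 1). The exceptional states exist when the P gain is large.
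- (c) We give a range-only version for a bounded acceleration, suitably large gains and a distant start (Proposition 3). Its hypotheses differ from those of [1, Proposition 3], which are not sufficient as printed.

Section II formulates the problem and Section III derives the basic identity. Sections IV and V treat the range-based and range-only controllers, and Section VI concludes.

## II. Problem Formulation

The target has position $\boldsymbol p_o\in\mathbb R^2$ and a continuous velocity $\boldsymbol v_o$ with $\|\boldsymbol v_o\|\le\bar v_o<v$. The vehicle obeys

$$\dot{\boldsymbol p}=v[\cos\theta,\ \sin\theta]',\qquad \dot\theta=\omega,$$

where $v$ is constant and $\omega$ is the input. For the range $d=\|\boldsymbol p-\boldsymbol p_o\|$ and the desired radius $r_d$, let

$$e=\frac{d-r_d}{r_d},\qquad \omega_c=\frac{v}{r_d},\qquad \omega_o=\frac{\bar v_o}{r_d}.$$

Write $\boldsymbol p-\boldsymbol p_o=d[\cos\psi,\ \sin\psi]'$, and call $\phi=\theta-\psi$ the bearing angle. If $v_1$ and $v_2$ are the radial and tangential components of $\boldsymbol v_o$, then

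$$\dot d=v\cos\phi-v_1,\qquad \dot\psi=\frac{v\sin\phi-v_2}{d}.\tag{1}$$

On each time interval with $d>0$, we take $\psi$ and $\phi$ to be continuous real-valued functions, not reduced modulo $2\pi$. Instants with $d=0$ are isolated, because $\bar v_o<v$. As in [1], the vehicle passes through the target at such an instant with a continuous heading.

The objective is to bound $|d(t)-r_d|$ for large $t$.

## III. The PD-like Controller

Let $\operatorname{sat}(z)=\max\{-1,\min\{z,1\}\}$ and $c_1,c_2>0$. The range-based controller of [1] is

$$\omega=\omega_c+c_1\dot e+c_2\operatorname{sat}(e).\tag{2}$$

Since $\dot\phi=\omega-\dot\psi$, the closed loop satisfies

$$\dot\phi=c_1\dot e+g,\qquad g=\omega_c+c_2\operatorname{sat}(e)-\frac{v\sin\phi-v_2}{d}.\tag{3}$$

Integrating over any interval $[s,t]$ on which $d>0$ gives

$$c_1\big(e(t)-e(s)\big)=\phi(t)-\phi(s)-\int_s^t g\,\mathrm d\tau.\tag{4}$$

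Thus, while $g$ has the same sign as $e$, any growth of $|e|$ requires a rotation of $\phi$.

## IV. Circumnavigation under the Range-based Controller

### A. Stationary target

**Proposition 1.** *Let $\bar v_o=0$ and $c_1,c_2>0$. Under (2), every trajectory has one of the following behaviors.*

*(i) It converges exponentially to the desired orbit. That is, with $\boldsymbol\chi=[d-r_d,\ \phi-\pi/2]'$ and $\phi$ taken modulo $2\pi$, there are $C,\rho>0$ and a finite $t_1$ such that*
$$\|\boldsymbol\chi(t)\|\le C\|\boldsymbol\chi(t_1)\|\exp(-\rho(t-t_1)),\quad \forall t\ge t_1.$$

*(ii) It converges to a clockwise orbit $d=\lambda r_d$, $\phi=-\pi/2$, where $0<\lambda<1$ and*
$$c_2\lambda(1-\lambda)=\omega_c(1+\lambda).\tag{5}$$

*Case (ii) occurs for some initial state if and only if $c_2\ge(3+2\sqrt2)\omega_c$. The initial states leading to it form a set of measure zero.*

*Proof:* See Appendix A. ∎

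Case (ii) is absent from [1, Proposition 1]. It cannot be removed, since the clockwise orbits are themselves solutions.

### B. Moving target

The main theorem of [1] assumes that $\|\dot{\boldsymbol v}_o\|\le\bar a_o$ and

$$c_1(\omega_c-\omega_o)>\omega_c+c_2+\omega_o,\tag{6}$$

$$c_2>\max\{(c_1+1)\omega_o,\ 2\omega_c+4\omega_o\}.\tag{7}$$

Here (6) is a rearrangement of [1, (13)]. The theorem asserts that, for some $T_1>0$ and all $d(t_0)>2r_d+(v+\bar v_o)T_1$,

$$\limsup_{t\to\infty}|d(t)-r_d|=\mathcal O\!\left(\frac{v+\bar v_o+\bar a_o}{c_2}+\frac{v+\bar v_o}{c_1}\right).$$

The following result implies it, for every choice of $T_1$. Define

$$\delta=\frac{3\omega_c+2\omega_o}{c_2},\qquad \kappa=\delta+\frac{2\pi}{c_1}.$$

**Proposition 2.** *Consider (1) under the controller (2). Suppose that (6) holds, $c_2\ge2\omega_o$ and $d(t_0)\ge r_d$. Then there is a finite $t_1$ such that, for all $t\ge t_1$,*

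$$|d(t)-r_d|\le\epsilon:=2\kappa r_d=\frac{6v+4\bar v_o}{c_2}+\frac{4\pi r_d}{c_1}<\frac{19(v+\bar v_o)}{c_2}.\tag{8}$$

*If moreover $\kappa\le1/2$, then $d(t)>(1-\kappa)r_d$ for all $t\ge t_0$.*

*Proof:* **Step 1:** we show that

$$|\phi(t)-\phi(s)|<2\pi\quad\text{whenever } e\ge-1/2\text{ on }[s,t].\tag{9}$$

Consider an instant with $\sin\phi=0$. If $e\ge0$, then (3) gives $|g|\le\omega_c+c_2+\omega_o$. If $-1/2\le e<0$, it gives $|g|\le\omega_c+c_2/2+2\omega_o$, which is no larger because $c_2\ge2\omega_o$. Also, $\dot e\cos\phi\ge\omega_c-\omega_o$ by (1). Hence (3) and (6) yield

$$\dot\phi\cos\phi\ge c_1(\omega_c-\omega_o)-|g|>0.$$

So $\phi$ cannot reach an even multiple of $\pi$ from above, or an odd multiple from below. A decrease by $2\pi$ would require the former, and an increase by $2\pi$ the latter. This proves (9).

**Step 2:** we show that eventually $e<\kappa$.

If $e\ge\delta$, then $d\ge r_d$, and (3) gives

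$$g\ge\gamma:=c_2\min\{\delta,1\}-\omega_o>0.$$

By (4) and (9), on any interval $[s,t]$ where $e\ge\delta$,

$$c_1\big(e(t)-e(s)\big)<2\pi-\gamma(t-s).\tag{10}$$

The right side tends to $-\infty$ with $t$, so there is a time $t_1\ge t_0$ with $e(t_1)\le\delta$. If $t>t_1$ and $e(t)>\delta$, let $s$ be the last time before $t$ with $e(s)=\delta$. Then (10) gives $e(t)<\delta+2\pi/c_1=\kappa$.

**Step 3:** we show that $e>-\kappa$ at all times if $\kappa\le1/2$.

Otherwise, let $t$ be the first time with $e(t)=-\kappa$. Since $e(t_0)\ge0$, there is a last time $s<t$ with $e(s)=-\delta$. On $[s,t]$ we have $-1/2\le e\le-\delta$, so

$$g\le\omega_c-c_2\delta+2(\omega_c+\omega_o)=0.$$

Then (4) gives $\phi(t)-\phi(s)\le c_1(\delta-\kappa)=-2\pi$, which contradicts (9).

If instead $\kappa>1/2$, then $e\ge-1>-2\kappa$ because $d\ge0$. In both cases $|e(t)|\le2\kappa$ for $t\ge t_1$. The last inequality in (8) holds because (6) implies $r_d/c_1<v/c_2$, and $6+4\pi<19$. ∎

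### C. The size of the constant

This subsection is not needed for Proposition 2. It compares (8) with the expression reached inside the proof in [1]. In units with $v=r_d=1$, that expression is

$$\epsilon_*=\frac1{\sin\phi_*}\left(\frac{1+2\bar v_o+\bar a_o}{c_2}+\frac{1+\bar v_o}{c_1}\right),$$

where $\phi_*\in(0,\pi/2)$ is an unspecified angle with $\cos\phi_*>\bar v_o+c_2/c_1$. All small angles are admissible, and $\epsilon<\epsilon_*$ once $\sin\phi_*\le1/19$.

For larger angles, the derivation in [1] relies on $d\ge1/2$ and $\sin\phi\ge\sin\phi_*$ for all large $t$. Under (6) and (7), our argument recovers $\epsilon_*$ along every motion with these two properties. Indeed, $\phi$ then stays in an interval of length $\pi-2\phi_*$, and (3) gives

$$\operatorname{sgn}(e)\,g\ge c_2|\operatorname{sat}(e)|-\beta,\qquad \beta=1-\sin\phi_*+2\bar v_o<c_2.$$

Apply Step 2 to $e$ and to $-e$, with any $\delta>\beta/c_2$ and with $\pi-2\phi_*$ in place of $2\pi$. This yields

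$$\limsup_{t\to\infty}|e(t)|\le\frac{\beta}{c_2}+\frac{\pi-2\phi_*}{c_1}\le\epsilon_*.$$

The last inequality uses $c_1>c_2$, $\sin\phi_*(1-\sin\phi_*)\le1/4$ and $(\pi-2\phi_*)\sin\phi_*\le\pi^2/8<7/4$.

However, the bearing angle need not enter this sector, contrary to [1, Lemma 4]. We show this by a shooting argument of Ważewski type.

**Lemma 1.** *Let $\bar v_o=0$, let (6) hold and let $\kappa\le1/2$. For every $d(t_0)\ge r_d$, there is an initial heading for which $\sin\phi(t)\le0$ for all $t\ge t_0$ and $\lim_{t\to\infty}|d(t)-r_d|>2v/c_2$.*

*Proof:* By Proposition 2, $d>r_d/2$ at all times, so $\phi(t)$ depends continuously on $\phi(t_0)\in[-\pi,0]$. Consider the set of initial angles for which $\phi$ ever exceeds $0$, and the set for which it ever falls below $-\pi$. Both are relatively open. By Step 1, they are disjoint and contain $0$ and $-\pi$, respectively. Since $[-\pi,0]$ is connected, some angle belongs to neither set. Its trajectory is in case (ii) of Proposition 1, and (5) gives $1-\lambda>2\omega_c/c_2$. ∎

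Hence the order $v/c_2$ in (8) cannot be improved, and $\epsilon_*$ is not a valid bound for every admissible $\phi_*$. For example, $c_1=100$, $c_2=10$, $\bar v_o=\bar a_o=0$ and $\phi_*=\pi/3$ give $\epsilon_*<0.13$, while Lemma 1 produces an error above $0.2$.

## V. Circumnavigation under the Range-only Controller

Without the range rate, [1] replaces $\dot e$ in (2) by $\alpha_2/r_d$, where

$$\dot\alpha_1=\alpha_2+h_1(d-\alpha_1),\qquad \dot\alpha_2=h_2(d-\alpha_1),$$

with $h_1(\xi)=k_1|\xi|^{1/2}\operatorname{sgn}\xi+k_2\xi$ and $h_2(\xi)=k_3\operatorname{sgn}\xi+k_4\xi$. Solutions are understood in Filippov's sense.

Exact differentiation forces $|\ddot d|\le k_3$ almost everywhere. A maneuvering target can make $\ddot d$ jump by $2\bar a_o$, so $k_3\ge\bar a_o$ is necessary. The conditions of [1, Proposition 3] allow any $k_3>0$ when $k_1$ is large, so we use different ones. Let

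$$\sigma_1=v\big(\omega_c+c_2+c_1(\omega_c+\omega_o)\big)+\frac{2(v+\bar v_o)^2}{r_d}+\bar a_o,\qquad \sigma_2=c_1\omega_c.$$

**Proposition 3.** *Let $\boldsymbol v_o$ be Lipschitz with $\|\dot{\boldsymbol v}_o\|\le\bar a_o$, let (6) hold and let $\kappa\le1/2$. Suppose that*

$$k_1>0,\quad k_2\ge3\sigma_2,\quad k_4\ge8\sigma_2k_2,\quad \mu:=k_3-\sigma_1-\frac{4\sigma_1^2}{k_1^2}-\frac{\sigma_2k_1^2}{k_2}>0.$$

*Then there is a finite $T_2$, depending only on the parameters and the initial estimation errors, with the following property. If $d(t_0)\ge r_d+(v+\bar v_o)T_2$, then $\alpha_1=d$ and $\alpha_2=\dot d$ for all $t\ge t_0+T_2$, and (8) holds for all large $t$.*

*Proof:* See Appendix B. ∎

## VI. Conclusion

We have derived the error bound of the range-based PD-like controller from one integral identity and the fact that the bearing angle cannot complete a turn away from the target. Under (6) and $c_2\ge2\omega_o$, the bound holds from every start on or outside the desired circle, whatever the target's acceleration. The argument does not need the bearing angle to enter a sector, and Lemma 1 shows that it may fail to do so.

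## Appendix

### A. Proof of Proposition 1

Let $x=d\cos\phi$, $y=d\sin\phi$ and $\omega_0(d)=\omega_c+c_2\operatorname{sat}(d/r_d-1)$. The closed loop becomes

$$\dot x=v-\omega y,\qquad \dot y=\omega x,\qquad \omega=\omega_0(d)+c_1\omega_c\,x/d.$$

Since $x^2/d$ and $xy/d$ have bounded gradients, this vector field is locally Lipschitz on the whole plane, including the origin. It grows at most linearly, so its flow is complete. Define

$$H=\int_0^d u\,\omega_0(u)\,\mathrm du-vy.$$

This is, up to a constant factor, the conserved angular momentum of a charge in an axisymmetric magnetic field. For $c_2=0$, it reduces to the squared distance between the target and the center of the nominal turning circle, up to scale and shift, a potential of the kind used in [9]. The function $H$ is $C^1$ and radially unbounded, and

$$\dot H=vx(\omega_0-\omega)=-c_1\omega_cv\,x^2/d\le0.$$

By LaSalle's theorem [11, Theorem 4.4], each solution approaches the largest invariant set in $\{\dot H=0\}=\{x=0\}$. On that set $\dot x=\dot y=0$, so it consists of the equilibria, which satisfy $y\,\omega_0(|y|)=v$.

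The only positive root is $y=r_d$. The negative roots are $y=-\lambda r_d$ with $\lambda\in(0,1)$ solving (5), and they exist exactly when $c_2\ge(3+2\sqrt2)\omega_c$. As there are at most three equilibria, each solution converges to one of them.

At $(0,r_d)$, the linearization has characteristic polynomial $z^2+c_1\omega_cz+\omega_c(\omega_c+c_2)$. A Hurwitz linearization implies local exponential stability [11, Corollary 4.3], which gives (i).

Near a clockwise equilibrium, the field is smooth with divergence $-c_1\omega_c\sin\phi$. This is at least $c_1\omega_c/2$ on a small closed disc about the equilibrium. Let $K$ be the compact set of points whose forward orbits stay in that disc. The flow maps $K$ into itself and, by Liouville's formula, expands its area exponentially. Hence $K$ has area zero. Every state converging to this equilibrium lies in the image of $K$ under the time $-n$ flow for some integer $n\ge0$. These maps are locally Lipschitz, so such states form a null set. ∎

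### B. Proof of Proposition 3

Let $\xi_1=d-\alpha_1$, $\xi_2=\dot d-\alpha_2$ and $\eta=\dot\xi_1=\xi_2-h_1(\xi_1)$. With $a_1$ the radial acceleration of the target, we have $\ddot d=-v\omega\sin\phi+d\dot\psi^2-a_1$. Hence $|\ddot d|\le\sigma_1+\sigma_2|\xi_2|$ while $d\ge r_d/2$.

As in [1], we use the Lyapunov function of Moreno and Osorio [10],

$$V=\tfrac12\xi_2^2+\tfrac12\eta^2+2k_3|\xi_1|+k_4\xi_1^2.$$

Put $r=|\xi_1|^{1/2}$ and $m=|h_1(\xi_1)|=k_1r+k_2r^2$. Almost everywhere on $\{\xi_1\ne0\}$,

$$\dot V=\big(2\eta+h_1(\xi_1)\big)\ddot d-m(k_3+k_4r^2)-\Big(k_2+\frac{k_1}{2r}\Big)\eta^2.$$

Since $|\xi_2|\le|\eta|+m$, the first term is at most $2\sigma_1|\eta|+\sigma_1m+\sigma_2(3\eta^2+4m^2)$. Moreover,

$$2\sigma_1|\eta|\le\frac{k_1\eta^2}{4r}+\frac{4\sigma_1^2m}{k_1^2},\qquad 4m\le\frac{k_1^2}{k_2}+8k_2r^2.$$

The gain conditions and $m\ge k_1r$ now give

$$\dot V\le-\frac{k_1\eta^2}{4r}-\mu m\le-k_1\sqrt{\mu/2}\,|\eta|-\frac{\mu m}{2}\le-2\nu\sqrt V$$

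for some constant $\nu>0$, because $\sqrt V$ is at most a constant multiple of $|\eta|+m$.

While $V>0$, the zeros of $\xi_1$ are isolated, since $\dot\xi_1=\xi_2\ne0$ there. As $V$ is continuous, the inequality can be integrated across them. Thus, as long as $d\ge r_d/2$, the function $V$ vanishes within time $T_2=\sqrt{V(t_0)}/\nu$ and then stays zero.

The initial condition ensures that $d\ge r_d$ on $[t_0,t_0+T_2]$. Afterwards, the controller coincides with (2) up to the first time at which $e=-\kappa$. Note that $\kappa\le1/2$ implies $c_2\ge2\omega_o$, so Step 3 of Proposition 2 shows that there is no such time. Hence $V\equiv0$ from $t_0+T_2$ on, and Proposition 2 applies from that instant. ∎
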